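# Recovering a network from its friends-of-friends graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse network can be made dense by joining two nodes whenever they have a common neighbor. Rohe, Chatterjee and Yu (2011) proposed this friends-of-friends graph as an input for spectral clustering. We ask how much of the original network survives the replacement.

Suppose that the edges are independent with probabilities close to $p$, that $np^2\ge 1/\log n$, and that $npe^{-np^2}/\log n\to c$. We prove two sharp thresholds. If $c<1/2$, no estimator finds a positive fraction of the edges, while if $c>1/2$, all but a vanishing fraction can be found. The whole network can be recovered if $c>3/4$ and cannot if $c<3/4$. At both thresholds the friends-of-friends graph contains all but a fraction $n^{-1/2+o(1)}$ of the pairs.

The positive results depend on the symmetry of friendship. Without it, recovery is impossible for every $c<1$. Our proof uses that impossibility as a source of randomness.

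## 1. Introduction

The network that is analyzed is often a transformation of the one that was measured. One reason to transform a network is that statistical guarantees tend to require large degrees, while social networks are sparse. Rohe, Chatterjee and Yu (2011) study spectral clustering when degrees are almost linear in the number of nodes. To bring data closer to this assumption, their Section 5 proposes to connect two people when they have a friend in common. In their five Facebook networks, this raises average degrees of 43–102 to 487–5,420.

The new graph does not record who the common friends are, how many there are, or whether the two people are friends themselves. It is natural to expect that information is lost, especially when almost every pair becomes connected. This paper determines when that happens in a nearly homogeneous random network.

### 1.1. The friends-of-friends graph

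Let $W$ be the adjacency matrix of an undirected graph on $[n]=\{1,\dots,n\}$. Its friends-of-friends graph is
$$W^{ff}_{ij}=\mathbf 1\{[WW]_{ij}>0\},\qquad i\ne j.$$
If edges have probability about $p$, a pair is missing from $W^{ff}$ with probability about $e^{-np^2}$. The answer to our question depends on
$$c=\lim_{n\to\infty}\frac{np\,e^{-np^2}}{\log n}\in[0,\infty].\tag{1.1}$$

| Range | What can be recovered from $W^{ff}$ |
|---|---|
| $c>3/4$ | $W$ exactly |
| $1/2<c<3/4$ | all but a vanishing fraction of the edges, but not $W$ exactly |
| $c<1/2$ | only a vanishing fraction of the edges |

If $np^2=\frac12\log n-\frac12\log\log n+x$, then $c=e^{-x}/\sqrt2$. Thus exact recovery ends at $x=\frac12\log\frac89$, and partial recovery ends at $x=\frac12\log 2$.

### 1.2. Statistical estimation

Recognizing the square of a graph is NP-complete [Motwani and Sudan (1994)]. Square roots of girth at least six are unique up to isomorphism [Adamaszek and Adamaszek (2011)], but the graphs studied here have many short cycles. Erdős, Gemulla and Terzi (2014) and Azogagh et al. (2024) give reconstruction heuristics that use the integer matrix $WW$. Abbe et al. (2020) use graph powers to estimate communities. Shotgun assembly [see Johnston et al. (2022)] reconstructs a random graph from a different observation, its unlabeled neighborhoods.

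The closest results concern random intersection graphs. There one observes the Boolean product $XX^T$, where $X$ has independent rows. Each column of $X$ creates a clique. Nikoletseas, Raptopoulos and Spirakis (2012) and Göbel, Ruff and Schiller (2025) identify the columns by showing that there are no other cliques of comparable size. For a square matrix $X$, the identifiability theorem in the latter paper requires $np^2<1/2$. Chen et al. (2021) give an efficient algorithm when $X$ has many more rows than columns. Our thresholds occur at $np^2\sim\frac12\log n$, and they lie beyond the point where the intersection graph problem becomes impossible. So they cannot be reached by sharpening the results for that problem.

An abrupt change from almost no recovery to almost complete recovery is called an all-or-nothing transition. Such transitions are known in group testing [Truong, Aldridge and Scarlett (2020), Niles-Weed and Zadik (2021)]. Those proofs average over a random design that is known and independent of the signal. Here each node's neighborhood is tested against the other neighborhoods, so the unknown signal is also the design.

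Section 2 explains how we overcome this difficulty and gives the threshold $c=1/2$. Section 3 gives the threshold $c=3/4$ and its consequence for the Stochastic Blockmodel. Section 4 discusses limitations. All proofs are in the appendices.

### 1.3. Preliminaries

In a latent space model with fixed latent vectors, the edges are independent. The model is then determined by $\mathscr W=\mathbb EW$.

**Definition 1.** The model is *nearly homogeneous* if $|\mathscr W_{ij}/p-1|\le n^{-1/10}$ for all $i\neq j$.

Throughout, the model is nearly homogeneous, the limit (1.1) exists, and
$$1/\log n\le np^2\le 3\log n.\tag{1.2}$$
Below this range, $W^{ff}$ fails the density assumption of Rohe, Chatterjee and Yu. Above it, $W^{ff}$ is complete with probability tending to one. Estimators may be randomized. In the positive results they depend on $n$ and $p$ but not on $\mathscr W$. The negative results hold even if $\mathscr W$ is known.

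We identify a graph with its edge set and write $S_i$ for the neighborhood of $i$ in $W$. Set
$$d=np,\qquad m=nd/2,\qquad \ell=\tfrac12\log n.$$
Thus $d$ is the typical degree, $m$ is the typical number of edges, and $\ell\sim\log(1/p)$. An event holds *with high probability* (whp) if its probability tends to one. It holds *with overwhelming probability* if its failure probability is smaller than every power of $n$.

Entropy and mutual information are denoted by $H$ and $I$. We have $H(W)\sim m\ell$. A random subset $A$ of a set of size $\nu$ satisfies $H(A)\le \mathbb E|A|\log(e\nu/\mathbb E|A|)$. In particular, for a random set of pairs with $\mathbb E|A|=O(m)$,
$$H(A)\le \ell\,\mathbb E|A|+o(m\ell).\tag{1.3}$$

## 2. The all-or-nothing threshold under the latent space model

When $c<\infty$, the expected number of pairs missing from $W^{ff}$ is $(2c+o(1))m$. Hence
$$H(W^{ff})\le(2c+o(1))m\ell,\tag{2.1}$$
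and recovery requires $c\ge1/2$. This section shows that the bound is attained.

**Example.** Replace $W$ by an $n\times n$ matrix $X$ with independent Bernoulli$(p)$ entries, and observe the Boolean product $XX^T$. The bound (2.1) is unchanged, but $H(X)\sim 2m\ell$. For $c<1$, therefore, $X$ cannot be estimated with $o(m)$ expected errors. Allowing a permutation of the columns does not help, because $\log n!=o(m\ell)$.

The example suggests a way to create a random design. Set aside a small fraction of the nodes, and view them only as common neighbors of the other nodes. They then act as independent columns, with no symmetry constraint. Because such columns cannot be decoded when $c<1$, their effect should resemble noise. The next definition isolates this situation.

**Definition 2.** An *extended model* is a matrix $X\in\{0,1\}^{n\times N}$, $N\ge n$, whose first $n$ columns form $W$. The other entries are independent of each other and of $W$, with means $p(1\pm n^{-1/10})$. With $q=e^{-Np^2}$, we require
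$$Np^2\sim\ell,\qquad n/N\to\beta\in(0,1],\qquad dq/\log n\to\gamma\in(0,1).$$
Let $R_i\subseteq[N]$ be the support of row $i$ and $S_k\subseteq[n]$ the support of column $k$. Define two graphs on $[n]$,
$$F=\{ij:R_i\cap R_j=\varnothing\},\qquad O=\{ij:S_i\cap S_j=\varnothing\},$$
and write $F(i)$ and $O(i)$ for their neighborhoods.

Every column is an independent set of $F$, and $F\subseteq O$. Degrees are $n^{1/2+o(1)}$ in $F$ and $n^{1-\beta/2+o(1)}$ in $O$. So for $\beta<1$, $F$ is a very small part of $O$.

We list the edges of $F$ as follows. Let $V_i$ consist of the $\lfloor (n-1)/2\rfloor$ nodes that follow $i$ cyclically, and let $K=\lfloor(1-1/\log n)nq/2\rfloor$. Independently for each $i$, sample $K$ elements of $F(i)\cap V_i$ uniformly without replacement. If there are too few, use $K$ copies of $i$. List the first samples of nodes $1,\dots,n$, then their second samples, and so on. Call the resulting sequence of *tests* $J_1,\dots,J_M$, where $M=nK$, and let $i(r)$ be the node to which $J_r$ belongs. Note that
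$$\beta M\sim 2\gamma m.\tag{2.2}$$

**Lemma 2.1.** *In the extended model with $\beta<1$,*
$$H(J_1,\dots,J_M\mid W)\ge(2-\beta-o(1))M\ell .$$

To first order, this is the entropy that the tests would have if each $J_r$ were drawn independently and uniformly from $O(i(r))$.

The next lemma separates the edges that an observation nearly determines from the rest. It is the density-restoring partition of Göös, Pitassi and Watson (2017), stated for spread measures as in Alweiss et al. (2021).

**Lemma 2.2.** *Let $A$ be a random subset of a finite set, $Y$ a discrete random variable and $\omega>0$. There is a set $C\subseteq A$, determined by $(Y,A)$, such that*

1. *$H(C\mid Y)\le\omega\,\mathbb E|C|+1$;*
2. *$\mathbb P(B\subseteq A\mid Y,C)\le e^{-\omega|B|}$ for every $B$ disjoint from $C$.*

We call $C$ the *core* of $A$ given $Y$. We always take $\omega\to\infty$ with $\omega=o(\log n)$. For a core of $W$, set
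$$\rho_i=\deg_C(i)/d,\qquad \rho=\mathbb E|C|/m=\frac1n\sum_i\mathbb E\rho_i.$$
The third lemma says that $O(i)$ can be predicted only to the extent that the edges at $i$ lie in the core.

**Lemma 2.3.** *In the extended model, let $C$ be the core of $W$ given any discrete $Y$, and fix $0<\delta<1/4$. There are numbers $\varepsilon_i$ with $n^{-1}\sum_i\varepsilon_i\to0$ such that, for every $i$ and every $T\subseteq[n]$ determined by $(Y,C)$,*
$$\mathbb P\Big(|T\cap O(i)|>n^{3\delta}\big(e^{-\beta\ell(1-\rho_i)}|T|+\sqrt n\big)\Big)\le\varepsilon_i .$$

Together, the lemmas show that an average test carries information at least $(\beta(1-\rho)-o(1))\ell$ about the edges outside the core. This gives the main technical result.

**Theorem 2.1.** *In the extended model with $\beta<1$, fix $\theta\in(0,1]$ and let $r_0=n\lfloor\theta K\rfloor$. Let $Y$ be a discrete random variable that determines $J_1,\dots,J_{r_0}$, and let $C$ be the core of $W$ given $Y$. Then*
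$$H(W\mid Y)\le\big((1-\rho)(1-2\gamma\theta)+o(1)\big)m\ell.$$

Lemmas 2.1–2.3 and Theorem 2.1 are proved in Appendix B. If $2\gamma\theta>1$, the theorem says that almost no entropy remains. If $2\gamma\theta<1$, a comparison with (2.1) forces the core to be small.

Small conditional entropy does not yet give recovery, since there could be a few very different roots. A further argument excludes this by comparing two roots on a random subset of the nodes.

**Theorem 2.2.** *Under the assumptions of Section 1.3, the following hold.*

1. *If $c>1/2$, there is an estimator $\widehat W$ based on $W^{ff}$ such that $\sup_{\mathscr W}\mathbb E|\widehat W\triangle W|=o(m)$.*
2. *If $c<1/2$, every estimator $\widehat W$ based on $W^{ff}$ that has at most $mn^{o(1)}$ edges satisfies $\mathbb E|\widehat W\cap W|=o(m)$.*
3. *For every $c$, $H(W^{ff})/H(W)\to\min\{1,2c\}$.*

The proof is in Appendix C. Just below the threshold, $W^{ff}$ contains nearly all the entropy of $W$, yet it identifies almost none of the edges.

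## 3. Exact recovery and the Stochastic Blockmodel

Adding an edge $uv$ gives $u$ a common neighbor with every member of $S_v$, and gives $v$ one with every member of $S_u$. If these roughly $2d$ pairs already have common neighbors, then $W^{ff}$ does not change. This has probability $n^{-2c+o(1)}$. Since there are $n^{3/2+o(1)}$ edges, some of them should be invisible when $c<3/4$. The next theorem shows that this obstruction determines the threshold.

**Theorem 3.1.** *Under the assumptions of Section 1.3, the following hold.*

1. *If $c>3/4$, there is an estimator $\widehat W$ based on $W^{ff}$ such that $\sup_{\mathscr W}\mathbb P(\widehat W\ne W)\to0$. If all edge probabilities equal $p$, then whp $W$ is the unique graph with the fewest edges among those with friends-of-friends graph $W^{ff}$.*
2. *If $c<3/4$, every estimator based on $W^{ff}$ satisfies $\mathbb P(\widehat W=W)\to0$.*
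3. *If $0<c<1$, then whp there are at least $n^{2-2c-o(1)}$ nonedges, any one of which can be added to $W$ without changing $W^{ff}$.*

The proof is in Appendix D. For $3/4<c<1$, the network can be recovered exactly even though many graphs have the same friends-of-friends graph.

Any procedure that uses $W$ can be applied to $\widehat W$ instead. This gives the following corollary.

**Corollary 3.1.** *If $c>3/4$, observing $W^{ff}$ and observing $W$ are asymptotically equivalent experiments over the nearly homogeneous models. In particular, every clustering of the nodes computed from $W$ can be reproduced whp from $W^{ff}$.*

**Example.** Consider the four parameter Stochastic Blockmodel with $k$ equal blocks. Let edges have probability $p$ between blocks and $p(1+\eta)$ within blocks. The corollary applies for every $k$ when $|\eta|\le n^{-1/10}$. The block eigenvalue $d\eta/k$ equals the noise level $\sqrt d$ at $\eta=kn^{-1/4+o(1)}$. So for $k\le n^{1/7}$, the corollary covers the critical region of the clustering problem.

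## 4. Discussion

In a nearly homogeneous network, passing to friends of friends loses no information until the new graph is very close to complete. The edges then go from exactly recoverable to almost entirely hidden while $np^2$ changes by a bounded amount. In particular, publishing only which pairs have a common friend does not in principle conceal the friendships.

The results have three limitations. First, they are statistical: we give no polynomial time estimator, and Corollary 3.1 does not say that spectral clustering applied directly to $W^{ff}$ is optimal. Second, we do not decide recovery at $c=1/2$ or exact recovery at $c=3/4$. Third, when block probabilities differ by constant factors, the density of missing pairs can vary between blocks by powers of $n$. The thresholds for that case remain open.

## Appendix A. Basic estimates

All estimates below are uniform in $\mathscr W$. They therefore remain valid when $\mathscr W$ is drawn from a prior. The same is true of the entropy arguments, because the lower bounds on the entropy of the entries of $X$ hold conditionally on $\mathscr W$. When revealing entries, we regard $W_{ij}$ and $W_{ji}$ as one variable.

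**Lemma A.1.** *In the extended model, and also for $X=W$ under (1.2), the following hold with overwhelming probability.*

- **(R1)** *Rows have size $Np\pm n^{0.41}$ and columns have size $d\pm n^{0.41}$. Two rows, or two columns, share at most $\log^2n$ elements.*
- **(R2)** *Every $A\subseteq[n]$ spans at most $|A|(6p|A|+\log^2n)$ edges of $W$.*
- **(R3)** *Let $1\le k\le\log n$ and $L\le n$, and let $B_1,\dots,B_L\subseteq[n]$ have size at most $2d$. The number of $j\in[n]$ for which $S_j$ is disjoint from at least $k$ of these sets is at most*
$$7n\sum_{I\subseteq[L],\,|I|=k}e^{-p|\bigcup_{a\in I}B_a|}+Ld\log^2n .$$

We call $X$ *regular* when these properties hold.

*Proof.* Property (R1) follows from Chernoff's inequality. For the others, recall that a sum of independent indicators with mean $\mu$ is at least $t\ge6\mu$ with probability at most $2^{-t}$. A union bound gives (R2). In (R3), at most $2Ld$ nodes lie in $\bigcup_aB_a$, and the events for the other nodes are independent. The failure probability is at most $2^{-Ld\log^2n/2}$, while there are at most $(n+1)^{2Ld}$ choices of the sets. ∎

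Set $\Delta=d/\log^{10}n$. The next proof uses the conditioning method of Boppana and Spencer (1989), with a greedy choice of order.

**Lemma A.2.** *Take the parameters of an extended model. Let $\xi$ be a random subset of a finite set, containing each element independently with probability $p(1\pm n^{-1/10})$. Let $A_1,\dots,A_t$, $t\le5d$, be sets such that $p|A_a|=Np^2+o(1)$ uniformly in $a$. Suppose that any two share at most $\log^2n$ elements and that no element lies in more than $\Delta$ of them. Then, for every fixed $h\ge1$,*
$$\mathbb P(\xi\text{ misses fewer than }h\text{ of the sets})\le n^{o(1)}e^{-tq}.$$

*Proof.* Each set is missed with probability $(1+o(1))q$. If $\varnothing\ne\xi\cap A_b\subseteq A_a$ for some $a\neq b$, call the trace $\xi\cap A_b$ *fragile* and call $a$ *critical*.

We first show that few indices are critical. Let $r=\lceil\log^5n\rceil$. Prescribe $r$ indices $b$ and pairwise disjoint fragile traces $Z_b$. The overlaps among the corresponding sets $A_b$ have polylogarithmic total size. So these traces occur with probability at most $\prod_b2q(2p)^{|Z_b|}$. For each $b$, summing over its possible fragile traces gives
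$$\sum_Z(2p)^{|Z|}\le t\big((1+2p)^{\log^2n}-1\big)=O(\log^3n).$$
Since $tq=O(\log n)$, there are $r$ disjoint fragile traces with probability at most $(O(\log^4n))^r/r!$. This is smaller than every power of $n$. Otherwise, the union of a maximal disjoint family of fragile traces has at most $r\log^2n$ elements. It meets $A_a$ for every critical $a$, so at most $2d/\log^3n$ indices are critical.

Let $E_I$ be the event that $\xi$ meets $A_b$ for all $b\in I$, and put $g(I)=\mathbb P(E_I)$. For $a\notin I$,
$$\begin{aligned}g(I)-g(I\cup\{a\})&=\mathbb P(\xi\cap A_a=\varnothing)\,\mathbb P(\xi\setminus A_a\text{ meets }A_b\text{ for all }b\in I)\\&\ge(1-o(1))q\,\big(g(I)-\mathbb P(E_I,\ a\text{ critical})\big).\end{aligned}$$
Suppose that $t-|I|\ge d/\log n$ and $g(I)\ge n^{-10}$. By averaging, some $a\notin I$ makes the last probability $o(g(I))$. Adding such indices one at a time gives
$$g([t])\le\max\big\{n^{-10},\,e^{-(1-o(1))q(t-d/\log n)}\big\}\le n^{o(1)}e^{-tq}.$$
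This proves the case $h=1$.

In general, $j<h$ prescribed sets are all missed with probability at most $(2q)^j$. Delete their union from the ground set and apply the case $h=1$ to the other sets. Summing over the choices costs a factor $\sum_{j<h}(2tq)^j=n^{o(1)}$. ∎

**Lemma A.3.** *In the extended model, whp $F$ has at most $e^{(1-\gamma+o(1))d\ell}$ independent sets of size $t=\lfloor d-n^{0.41}\rfloor$.*

*Proof.* We bound the expected number on the event that $X$ is regular. For such an independent set $S$, let
$$\Lambda=\{k:|S_k\cap S|>\Delta\},\qquad A=(S\setminus\Lambda)\cap\bigcup_{k\in\Lambda}S_k,\qquad B=S\setminus(\Lambda\cup A).$$
By (R1), any $j$ columns in $\Lambda$ cover at least $j\Delta-j^2\log^2n$ elements of $S$. Hence $|\Lambda|\le2\log^{10}n$, and there are $e^{(1+o(1))d\ell}$ choices of $(S,\Lambda,A,B)$. Fix one, and write $|B|=bd$.

First reveal the entries with row in $S$ and column in $S\cup\Lambda$. Every row in $A$ must meet $\Lambda$. This has probability at most
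$$(2p|\Lambda|)^{|A|}\le e^{-(1-b-o(1))d\ell}.$$
By (R2), the number of pairs in $S$ that share a column in $S\setminus\Lambda$ is $O(\Delta d\log^2n)=o(d^2)$.

Now reveal the independent sets $R_a^*=R_a\setminus(S\cup\Lambda)$, first for $a\in A$ and then one at a time for $a\in B$. Stop if the revealed entries contradict regularity or the choice of $(\Lambda,A,B)$. Until then, the revealed sets satisfy the hypotheses of Lemma A.2. Indeed, each has lost at most $\Delta+|\Lambda|$ elements, and each column outside $\Lambda$ has at most $\Delta$ elements in $S$.

For $u\in B$, let $t_u$ count the earlier rows that share no column in $S\setminus\Lambda$ with row $u$. Row $u$ avoids $\Lambda$ and $S$ is independent in $F$. So $R_u^*$ must meet $R_a^*$ for each of these rows. Moreover,
$$\sum_{u\in B}t_u\ge|A||B|+\binom{|B|}2-o(d^2)\ge(b/2-o(1))d^2.$$
By Lemma A.2, all these intersections occur with probability at most $e^{-(b\gamma-o(1))d\ell}$. In units of $d\ell$, the total exponent is at most
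$$1-(1-b)-b\gamma+o(1)\le1-\gamma+o(1).$$
Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2.1

*Proof of Lemma 2.1.* Whp, each column is the union of an independent set counted in Lemma A.3 and at most $3n^{0.41}$ other nodes. The exceptional event contributes $o(d)$ to the expected size of the column, and so $o(d\ell)$ to its entropy. Hence $H(S_k\mid F)\le(1-\gamma+o(1))d\ell$.

Given $W$, the last $N-n$ columns have joint entropy at least $(1-o(1))(N-n)d\ell$. Therefore
$$H(F\mid W)\ge I\big(F;(S_k)_{k>n}\mid W\big)\ge(\gamma-o(1))(N-n)d\ell=(1-\beta-o(1))M\ell .$$

Given a row $R_i$ of regular size, the nodes of $V_i\setminus S_i$ belong to $F(i)$ independently, each with probability $q(1+O(n^{-0.08}))$. So with overwhelming probability, every node has at least $K$ elements to sample. On that event, the sequence $J=(J_1,\dots,J_M)$ lists $M$ distinct edges of $F$, and it is uniform on at least $(K!)^n$ possibilities. Thus $H(J\mid F,W)\ge(1-o(1))M\ell$.

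Since $\mathbb E|F|\sim M$, applying (1.3) to the unlisted edges gives $H(F\mid J)=o(m\ell)$. The lemma follows from
$$H(J\mid W)=H(F\mid W)+H(J\mid F,W)-H(F\mid J,W).\qquad∎$$

*Proof of Lemma 2.2.* Fix a value of $Y$. Let $\nu$ be the conditional law of $A$, and let $\mathcal F_1$ be its support. While $\mathcal F_j$ is nonempty, choose $C_j$ to maximize
$$e^{\omega|C|}\,\nu\{A\in\mathcal F_j:C\subseteq A\}.$$
Put $\mathcal P_j=\{A\in\mathcal F_j:C_j\subseteq A\}$ and $\mathcal F_{j+1}=\mathcal F_j\setminus\mathcal P_j$. Define $C=C_j$ on $\mathcal P_j$.

The sets $C_j$ are distinct, so maximality gives part 2. Comparison with the empty set gives $\nu(\mathcal P_j)\ge e^{-\omega|C_j|}\nu(\mathcal F_j)$. Part 1 follows because
$$\sum_j\nu(\mathcal P_j)\log\frac1{\nu(\mathcal F_j)}\le\int_0^1\log\frac1x\,dx=1.\qquad∎$$

*Proof of Lemma 2.3.* We reveal a few random neighborhoods, a device known as pinning [Montanari (2008), Coja-Oghlan et al. (2018)]. Let $U$ contain each node with probability $n^{-\delta}$, independently of everything else. The variable $P=(U,(S_j)_{j\in U})$ has entropy $o(m)$.

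Let $C'$ be the core of $W\setminus C$ given $(Y,C,P)$, with parameter $\omega/2$. Part 2 of Lemma 2.2 for $C$, and part 1 for $C'$, give
$$\omega\,\mathbb E|C'|\le H(C'\mid Y,C)\le H(P)+\frac\omega2\,\mathbb E|C'|+1.$$
So $\mathbb E|C'|=o(m)$.

Condition on a value of $Z=(Y,C,P,C')$ that is compatible with some regular $X$. The other values have total probability $o(1)$. Fix $i$, and define
$$S=\{k\in S_i:ik\notin C\cup C'\},\qquad b=d-n^{0.41}-\deg_{C\cup C'}(i).$$
Call $S$ *admissible* if $b\le|S|\le2d$. This holds whenever $X$ is regular. For $j\in U$ the set $S_j$ is now fixed, and we put
$$\pi_j=\mathbb P(S\text{ is admissible},\ S\cap S_j=\varnothing\mid Z).$$
We claim that
$$|\{j\in U:\pi_j\ge x\}|\le n^{1/2+o(1)}/x\qquad\text{for } n^\delta e^{-pb}\le x\le1.\tag{B.1}$$

Let $k=\lceil3/\delta\rceil$ and $L=\lceil4k/x\rceil\le n$. Draw $L$ conditionally independent copies of $S$ and keep the admissible ones. By part 2 of Lemma 2.2, two given copies are both kept and share at least $8d/\omega$ elements with probability at most $2^{2d}e^{-4d}$. So, with probability $1-o(1)$, the union of any $k$ kept copies has size at least $kb-o(d)$.

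On this event, apply (R3) to a regular matrix compatible with $Z$. The number of $j\in U$ for which $S_j$ misses at least $k$ kept copies is at most
$$n^{1+o(1)}(Le^{-pb})^k+Ld\log^2n\le n^{1/2+o(1)}/x.$$
Each $j$ with $\pi_j\ge x$ has this property with probability at least $1/2$, since $L\pi_j\ge4k$. Taking expectations on the same event proves (B.1).

Summing (B.1) over dyadic values of $x$ gives
$$\sum_{j\in T\cap U}\pi_j\le n^\delta e^{-pb}|T\cap U|+n^{1/2+o(1)}.$$
If $j\in O(i)$, then $S\cap S_j=\varnothing$. So by Markov's inequality, whp $|T\cap O(i)\cap U|$ is at most $\log n$ times the right side.

Now remove the conditioning on $Z$. Since $U$ is independent of $(T,W)$, whp
$$|T\cap U|\le n^{-\delta}|T|\log n,\qquad |T\cap O(i)|\le2n^\delta|T\cap O(i)\cap U|+\sqrt n.$$
On the regular event,
$$e^{-pb}=n^{o(1)}e^{-\beta\ell(1-\rho_i)}e^{p\deg_{C'}(i)}.$$
Because $\mathbb E|C'|=o(m)$, the probability that the last factor exceeds $n^{\delta/2}$ tends to zero on average over $i$. Combining these bounds proves the lemma. ∎

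*Proof of Theorem 2.1.* Fix $0<\delta<(1-\beta)/8$. For $r\le r_0$ and $i=i(r)$, define
$$Q_r(j)=\mathbb P(J_r=j\mid J_{<r},C),\qquad T_r=\{j:Q_r(j)\ge n^{-1+4\delta}e^{\beta\ell\rho_i}\}.$$
The set $T_r$ is determined by $(J_{<r},C)$, and hence by $(Y,C)$. Its size is at most $n^{1-4\delta}e^{-\beta\ell\rho_i}$. By Lemma 2.3, with probability at least $1-\varepsilon_i$,
$$|T_r\cap O(i)|\le2n^{1-\beta/2-\delta}.\tag{B.2}$$

Let $a_r$ be the probability that (B.2) holds and $J_r\in T_r\cap O(i)$. Set $a_r=0$ for $r>r_0$. With overwhelming probability, $J_r\in O(i)$ and, by (R3), $|O(i)|\le n^{1-\beta/2+o(1)}$. Describing first which of these events occur, and then $J_r$, shows that
$$H(J_r\mid J_{<r},W,C)\le(2-\beta+o(1))\ell-a_r\delta\log n.\tag{B.3}$$

Since $C\subseteq W$, we have $H(C\mid W)=O(m)$. By Lemma 2.1, the left sides of (B.3) therefore sum to at least $(2-\beta-o(1))M\ell$. Hence $\sum_ra_r=o(M)$, and so $\sum_{r\le r_0}\mathbb P(J_r\in T_r)=o(M)$. The definition of $T_r$ now gives
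$$H(J_{\le r_0}\mid C)=\sum_{r\le r_0}\mathbb E\log\frac1{Q_r(J_r)}\ge(2-8\delta-\beta\rho-o(1))r_0\ell .$$

Subtract (B.3), summed over $r\le r_0$. Using (2.2) and letting $\delta\to0$, we obtain
$$I(W;J_{\le r_0}\mid C)\ge(2\gamma\theta(1-\rho)-o(1))m\ell.$$
Finally,
$$H(W\mid Y)\le H(C\mid Y)+H(W\mid C)-I(W;J_{\le r_0}\mid C).$$
The first term on the right is $o(m\ell)$ by Lemma 2.2. The second is at most $(1-\rho+o(1))m\ell$, by (1.3) applied to $W\setminus C$. ∎

## Appendix C. Proof of Theorem 2.2

### C.1. Two reductions

The risk of an estimator is multilinear in the entries of $\mathscr W$, so its maximum is attained at one of finitely many matrices. By the minimax theorem for finite games, it suffices to bound the Bayes risk under an arbitrary sequence of priors on those matrices. Let $W'$ be drawn from the posterior law of $W$ given $W^{ff}$. Then $W'$ has the same law as $W$ and the same friends-of-friends graph. We show that $\mathbb E|W\triangle W'|=o(m)$ when $c>1/2$.

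By passing to subsequences, assume that $np^2/\ell\to\beta_0\in[0,1]$. Appendix E shows that $W'=W$ whp when $\beta_0=0$, so let $\beta_0>0$. Put $\gamma_0=\min\{c,0.9\}$, and choose $N\ge n$ such that $de^{-Np^2}/\log n\to\gamma_0$.

Append the same $N-n$ independent Bernoulli$(p)$ columns to $W$ and to $W'$. This gives extended models $X$ and $X'$ with parameters $(\beta_0,\gamma_0)$. They have the same law and the same graph $F$.

### C.2. Proof of part 1

Choose $s,\theta\in(0,1)$ with $2s\gamma_0\theta>1$. Let $V$ contain each node independently with probability $s$, and condition on a value of $V$ with $|V|\sim sn$.

The rows of $X$ in $V$ form an extended model whose symmetric part is the induced graph $W[V]$. Its parameters are $\beta=s\beta_0<1$ and $\gamma=s\gamma_0$. The same holds for $X'$, and the two models can use the same tests $J_1,\dots,J_M$. Denote their graphs $O$ by $O_V$ and $O_V'$.

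Theorem 2.1 with $Y=J_{\le r_0}$ gives $H(W'[V]\mid J_{\le r_0})=o(m\ell)$. By (R3), $H(J_{\le r_0}\mid W[V])\le(2-\beta+o(1))r_0\ell$. Lemma 2.1 then implies
$$H(J_{>r_0}\mid J_{\le r_0},W[V],W'[V])\ge(2-\beta-o(1))(M-r_0)\ell.$$
Each test of node $i$ lies in $(O_V(i)\cap O'_V(i))\cup\{i\}$. Write $\lambda=np^2$. Averaging over $V$ gives
$$\frac1n\sum_i\mathbb E\Big[\log\big(1+|O_V(i)\cap O'_V(i)|\big)\Bigm| i\in V\Big]\ge\log n-s\lambda-o(\ell).\tag{C.1}$$

We now bound the same quantity from above, using only the randomness of $V$. Fix regular $X$ and $X'$, and fix $i$. Put
$$\kappa=1-s,\qquad B=S_i\setminus S_i',\qquad A_j=S_i\cap S_j,\qquad A'_j=S'_i\cap S'_j.$$
Since $2|A_j\cup A'_j|\ge|A_j|+|A_j'|+|S_j\cap B|$, the Cauchy–Schwarz inequality gives
$$\mathbb E_V\big[|O_V(i)\cap O'_V(i)|\bigm|i\in V\big]\le\sum_j\kappa^{|A_j\cup A'_j|}\le\Big(\sum_j\kappa^{|A_j|+|S_j\cap B|}\Big)^{1/2}\Big(\sum_j\kappa^{|A'_j|}\Big)^{1/2}.$$

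Form a random subset of $S_i$ by keeping each element of $B$ with probability $1-\kappa^2=s+s\kappa$, and each other element with probability $s$. The first sum on the right is the expected number of $j$ for which $S_j$ misses this subset. By (R3) with $k=L=1$, it is at most $n^{1+o(1)}e^{-s\lambda-s\kappa p|B|}$. The additive term in (R3) is absorbed because $s\lambda+s\kappa p|B|\le(1+o(1))\ell$. In the same way, the second sum is at most $n^{1+o(1)}e^{-s\lambda}$.

By Jensen's inequality, the left side of (C.1) is at most
$$\log n-s\lambda-\frac{s\kappa p}{2n}\sum_i\mathbb E|S_i\setminus S'_i|+o(\ell).$$
Since $pd\asymp\ell$, it follows that $\mathbb E|W\setminus W'|=o(m)$. Exchanging $W$ and $W'$ completes the proof. ∎

### C.3. Proof of parts 2 and 3

Let $0<c\le1/2$ and $s\in(0,1)$, and fix a set $V$ of $\lfloor sn\rfloor$ nodes. The rows of $W$ in $V$ form an extended model with $\beta=s$ and $\gamma=sc$. Let $Y$ consist of $W^{ff}$ and all the tests of this model. Given $W^{ff}$, the tests are independent of $W$. So (2.1) and Theorem 2.1 give
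$$1-\frac{2c}{s^2}-o(1)\le\frac{H(W[V]\mid W^{ff})}{s^2m\ell}\le(1-\rho)(1-2sc)+o(1),\tag{C.2}$$
where $\rho$ refers to the core $C$ of $W[V]$ given $Y$.

The edges outside $W[V]$ have entropy at most $(1-s^2+o(1))m\ell$. Letting $s\to1$ in (C.2) proves part 3 for these values of $c$. For $c=0$, part 3 follows from (2.1). For $c>1/2$, it follows from part 1 and (1.3).

If $0<c<1/2$, then (C.2) shows that $\limsup_n\rho$ tends to zero as $s\to1$. Choose $\omega=o(\log n)$ so that $e^{-\omega}|\widehat W|=o(m)$. Part 2 of Lemma 2.2 gives
$$\mathbb E|\widehat W\cap W|\le\mathbb E|C|+(1-s^2+o(1))m.$$
Letting $s\to1$ proves part 2.

If $c=0$, take the core of $W$ given $W^{ff}$. By (2.1), Lemma 2.2 and (1.3),
$$(1-o(1))m\ell\le H(W\mid W^{ff})\le(1-\rho+o(1))m\ell.$$
So $\rho\to0$, and the same argument applies. ∎

## Appendix D. Proof of Theorem 3.1

### D.1. Local properties

Consider an extended model with $\gamma>3/4$. Put
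$$\varepsilon=\min\{1/20,\ \gamma-3/4\},\qquad D=\lceil4/\varepsilon\rceil,\qquad h=13D.$$
Call an ordered pair of distinct nodes $(u,v)$ *weak* if fewer than $h$ nodes $y\in S_v\setminus\{u\}$ satisfy $R_u\cap R_y\subseteq\{v\}$. When $uv\notin W$, this says that $|F(u)\cap S_v|<h$.

**Lemma D.1.** *The following hold whp.*

1. *At most $n^{2-2\gamma+o(1)}$ pairs are weak in both directions, and none of them is an edge of $W$.*
2. *For every $u$, at most $n^{0.4}$ nodes $v\notin S_u$ make $(u,v)$ weak.*
3. *Every $A\subseteq[n]$ with $|A|\le n^{1/2-\varepsilon}$ contains at most $D|A|$ pairs whose rows share at most one element.*
4. *For every $u$ and every $B\subseteq[n]\setminus\{u\}$ with $|B|\le n^{1/2-\varepsilon}$, at most $D|B|$ nodes $y\notin B\cup\{u\}$ satisfy $|S_y\cap B|\ge2$ and $R_y\cap R_u\subseteq B$.*
5. *There is no node $v$ and independent set $S$ of $F$ with $n^{0.44}\le|S_v\setminus S|\le d/10$ and $|S\setminus S_v|\ge0.9|S_v\setminus S|$.*

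*Proof.* In each part we discard outcomes in which the revealed entries contradict regularity.

(1) Reveal rows $u$ and $v$. For each $y\in S_v\setminus(S_u\cup\{u\})$, take the set of entries in row $y$ and columns $R_u\setminus\{v\}$. Do the same with $u$ and $v$ exchanged. This gives $(2+o(1))d$ sets of unrevealed entries. Any two share at most one entry, and each entry lies in at most two sets.

If the pair is weak in both directions, fewer than $2h$ of these sets consist only of zeros. By Lemma A.2, this has probability at most $n^{-2\gamma+o(1)}$, whatever the value of $W_{uv}$. Markov's inequality gives both claims, since $3/2-2\gamma<0$.

(2) Reveal row $u$ and the columns in $R_u$. This determines $F(u)$. As in the proof of Lemma 2.1, $|F(u)\setminus S_u|\ge(1-o(1))nq$ with overwhelming probability.

Let $B$ consist of $\lceil n^{0.4}\rceil$ nodes outside $S_u\cup\{u\}$. The entries between $B$ and $F(u)\setminus(S_u\cup B)$ are unrevealed. Independently, each $v\in B$ has fewer than $h$ neighbors in the latter set with probability at most $n^{-\gamma+o(1)}$. The union bound over $u$ and $B$ is $n\cdot n^{(0.6-\gamma+o(1))|B|}\to0$.

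(3) Fix $A$ of size $a$. Delete the columns in $A$, and reveal the now independent rows in $A$ one at a time. By (R1), the earlier rows contain pairwise disjoint subsets of size $Np-o(1/p)$. So the next row meets each of $j$ prescribed earlier rows at most once with probability at most $n^{-(1/2-o(1))j}$. The union bound is
$$\sum_a n^a\binom{a^2}{Da}n^{-(1/2-o(1))Da}\le\sum_{a\ge1}n^{(1-D\varepsilon+o(1))a}\to0.$$

(4) Reveal row $u$. Fix $B$ of size $b$ and a set $A$ of $Db$ candidates $y$. Independently, each candidate has two neighbors in $B$ and misses $R_u\setminus(A\cup B)$ with probability $O(b^2p^2q)$. The union bound is
$$\sum_b n^{1+b}\binom n{Db}\big(O(b^2p^2q)\big)^{Db}\le\sum_{b\ge1}n^{(2-D\varepsilon+o(1))b}\to0.$$

(5) Reveal row $v$. Let $l=|S_v\setminus S|$ and $A=S_v\cap S$, and choose $B\subseteq S\setminus(S_v\cup\{v\})$ of size $\lfloor0.8l\rfloor$. The number of choices of $(A,B)$ is at most
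$$\binom{\lfloor 2d\rfloor}{l}\binom n{|B|}\le n^{(0.06+0.8\times0.56+o(1))l}\le n^{0.51l}.$$

Reveal the rows in $A$ and the entries inside $B$. By (R1) and (R2), only $O(d\log^4n)=o(dl)$ pairs in $A\times B$ share a column in $A\cup B$. Also, only $o(d)$ nodes of $A$ have more than $n^{0.4}$ neighbors in $A\cup B$.

For the other nodes $a\in A$, the sets $R_a\setminus(A\cup B\cup\{v\})$ satisfy the hypotheses of Lemma A.2, because every column other than $v$ has at most $\log^2n$ elements in $A$. On the remaining columns, the rows in $B$ are independent and unrevealed. So every row in $B$ meets every row in $A$ with probability at most
$$n^{o(l)}e^{-q(|A||B|-o(dl))}\le n^{-(0.72\gamma-o(1))l}\le n^{-0.53l}.$$
Summing over $v$, $l$, $A$ and $B$ completes the proof. ∎

### D.2. Proof of part 1

The argument resembles the correction of errors in an expander code [Sipser and Spielman (1996)], followed by a step that deals with the weak pairs.

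Use the reductions of Appendix C.1, which now give $\gamma=\gamma_0>3/4$. Whp, both $X$ and $X'$ are regular and satisfy Lemma D.1, and $|W\triangle W'|=o(m)$. We show that these properties force $W=W'$. By symmetry, assume that
$$x=|W'\setminus W|\ge|W\setminus W'|.$$

Let $l_v=|S_v\setminus S'_v|$. The set $S'_v$ is independent in $F$, and its size differs from $|S_v|$ by at most $2n^{0.41}$. By part 5 of the lemma, each $v$ is either *good*, with $l_v<n^{0.44}$, or *bad*, with $l_v>d/10$. The number $b$ of bad nodes satisfies $bd\le20x$, so $b=o(n)$.

Every edge $uv\in W'\setminus W$ falls into one of four classes, where weakness refers to $X$.

- *Both ends are bad.* By (R2) for $W'$, there are $o(bd)=o(x)$ such edges.
- *The node $v$ is good and $(u,v)$ is not weak.* Then $u$ has at least $h$ $F$-neighbors in $S_v$, and all of them lie in $S_v\setminus S'_v$. If there are $a$ such nodes $u$ for a given $v$, part 3 gives $ha\le D(a+l_v)$. So $a\le l_v/12$, and this class has at most $x/6$ edges.
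- *The node $u$ is bad and $(u,v)$ is weak.* By part 2, there are at most $bn^{0.4}=o(x)$ such edges.
- *The pair is weak in both directions.* By part 1, there are at most $n^{2-2\gamma+o(1)}$ such edges.

Hence $x\le n^{1/2-2\varepsilon+o(1)}$. The set $A$ of endpoints of edges in $W\triangle W'$ therefore satisfies $|A|\le4x\le n^{1/2-\varepsilon}$.

Now count the ordered pairs $(u,y)$ such that $R'_u\cap R'_y=\{v\}$ for some $v$ with $uv\in W'\setminus W$. The pair determines $v$. So by part 1 for $X'$, there are at least $hx=13Dx$ such pairs. By part 3 for $X'$, at most $2D|A|\le8Dx$ of them have $y\in A$.

Suppose that $y\notin A$, so that $R_y=R'_y$. Since $uy\notin F$, there is some $w\in R_u\cap R_y$. We have $w\ne v$ because $v\notin R_u$, and hence $w\notin R'_u$. Thus, in $X'$, the node $y$ has two neighbors $v$ and $w$ in $B_u=S_u\triangle S'_u\subseteq A$, and $R'_y\cap R'_u\subseteq B_u$. By part 4 for $X'$, there are at most $D\sum_u|B_u|\le4Dx$ such pairs.

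We conclude that $13Dx\le12Dx$. So $x=0$ and $W=W'$.

In particular, the posterior mass of the true graph tends to one in probability. If all edge probabilities equal $p$, any other root with at most $|W|$ edges would have at least the same posterior mass. This proves the claim about the sparsest root. ∎

### D.3. Proof of parts 2 and 3

Let $0<c<1$, so that $X=W$ is an extended model with $\gamma=c$. Fix $0<\delta<\min\{1-c,1/4\}$ and a set $U$ of $\lfloor n^{1-\delta}\rfloor$ nodes. Reveal the rows in $U$. Whp, they satisfy (R1), and $|S_u\cap U|\le2dn^{-\delta}$ for all $u\in U$.

Call a pair $uv$ in $U$ *eligible* if $uv\notin W$ and both $F(u)\cap S_v\cap U$ and $F(v)\cap S_u\cap U$ are empty. Eligibility is determined by the revealed rows. A pair is ineligible with probability $O(p+|U|pq)=o(1)$, so whp almost all pairs in $U$ are eligible. Condition on an outcome with all these properties.

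For an eligible pair, let $E_{uv}$ be the event that every $y\in S_v\setminus U$ has a neighbor in $S_u\setminus U$, and likewise with $u$ and $v$ exchanged. On this event, adding $uv$ does not change $W^{ff}$. The event asks that each of $(2+o(1))d$ stars contain an edge. Increasing events are positively correlated (Harris's inequality), so $\mathbb P(E_{uv})\ge n^{-2c-o(1)}$.

For two distinct eligible pairs, the events $E$ and $E'$ together involve $(4+o(1))d$ stars. This is true even if the pairs share a node. Two stars share at most $\log^2n$ entries, and each entry lies in at most eight stars. By Lemma A.2, $\mathbb P(E\cap E')\le n^{-4c+o(1)}$.

If the pairs are disjoint, the two events depend on at most $2\log^4n$ common entries. The probability that both occur while all common entries are zero is at most $\mathbb P(E)\mathbb P(E')$. The probability that both occur while a given common entry equals one is at most $pn^{-4c+o(1)}$, by Lemma A.2 applied to the stars that avoid this entry.

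Hence the number $Z$ of events $E_{uv}$ that occur satisfies $\mathbb EZ\ge n^{2-2\delta-2c-o(1)}\to\infty$ and
$$\operatorname{Var}Z\le\mathbb EZ+(|U|^3+p|U|^4)\,n^{-4c+o(1)}=o\big((\mathbb EZ)^2\big).$$
Since $\delta$ is arbitrary, Chebyshev's inequality proves part 3.

For part 2, we may assume that the estimator is deterministic. Let $0<c<3/4$. By part 3, there is an $\eta>0$ such that whp at least $n^{1/2+\eta}$ nonedges can be added without changing $W^{ff}$. Let $\mathcal A$ be the set of graphs that have this property and are correctly recovered.

Different members of $\mathcal A$ have different friends-of-friends graphs. So the graphs obtained by adding one such edge to a member of $\mathcal A$ are all distinct. Each is at least $p/2$ times as likely as the graph from which it came. Therefore
$$\mathbb P(\mathcal A)\le\frac{2}{pn^{1/2+\eta}}\to0.$$
The case $c=0$ follows from part 2 of Theorem 2.2. ∎

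## Appendix E. The range $np^2=o(\log n)$

Take $X=W$, so that $F$ is the complement of $W^{ff}$ and $q=e^{-np^2}=n^{-o(1)}$. In this range the neighborhoods can be identified one at a time, as in the single label clique theorems of Nikoletseas, Raptopoulos and Spirakis (2012) and Göbel, Ruff and Schiller (2025).

**Lemma E.1.** *Whp, every independent set $S$ of $F$ with $|S|\ge d-n^{0.41}$ is contained in some $S_w$.*

*Proof.* Let $t=2\lceil n^{1/100}\rceil$. For a set $Q$ of $t$ nodes, call a column $k$ *special* if $k\in Q$ or $|S_k\cap Q|\ge3$. The special columns outside $Q$ have exactly $x\ge 1$ incidences with $Q$ with probability at most
$$\sum_{j\le x/3}n^j\binom{jt}x(2p)^x\le n^{-0.15x}.$$
By a union bound and (R2), whp the special columns have at most $3t\log^2n$ incidences with $Q$, for every $Q$.

There are $n^{O(t\log^2n)}$ choices of $Q$ and these incidences. Suppose that a choice leaves $r\ge t^{3/2}$ pairs of $Q$ without a special common neighbor. If $Q$ is independent in $F$, these pairs must have distinct common neighbors outside $Q$. By the inequality of van den Berg and Kesten (1985), increasing events occur on disjoint sets of coordinates with probability at most the product of their probabilities. Here that product is at most $(1-q/2)^r$. So whp, for every independent $Q$, the special columns cover all but $o(t^2)$ of its pairs.

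Special columns with at most $t^{2/3}$ elements in $Q$ cover $o(t^2)$ pairs. There are at most $3t^{1/3}\log^2n$ other special columns. By (R1), the sizes of their intersections with $Q$ sum to at most $(1+o(1))t$. Hence one column contains $(1-o(1))t$ elements of $Q$.

Applying this to a subset of $S$ gives a node $w$ with $|S\cap S_w|\ge t/2$. If also $|S\setminus S_w|\ge t/2$, apply it again to a subset with half of its elements in $S_w$. This gives a second column that shares $(1/2-o(1))t$ elements with $S_w$, contradicting (R1). So $|S\setminus S_w|<t/2$, and $|S_w\setminus S|\le3n^{0.41}$.

It now suffices to show that every $u\notin S_w$ has at least $n^{0.44}$ $F$-neighbors in $S_w$, since then $u\notin S$. Reveal rows $u$ and $w$, and fix $A\subseteq S_w\setminus\{u\}$ of size $\lfloor n^{0.45}\rfloor$. Independently, each $y\in A$ has no neighbor in $S_u\setminus A$ with probability $n^{-o(1)}$. With overwhelming probability, there are $n^{0.45-o(1)}$ such nodes, while $A$ spans at most $n^{0.4+o(1)}$ edges. Those with no neighbor in $A$ belong to $F(u)$. ∎

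Apply the lemma to both $W$ and $W'$. For every $v$ there are $w$ and $v'$ with $S'_v\subseteq S_w\subseteq S'_{v'}$, and (R1) forces $v'=v$. So $S_v'=S_{\pi(v)}$ for a permutation $\pi$. Since $W'$ is symmetric,
$$W_{u,\pi(v)}=W_{v,\pi(u)}\qquad\text{for all }u,v.$$

Fix a permutation that moves $k\ge1$ nodes. For each moved $v$ and each $u\notin\{v,\pi(v),\pi^{-1}(v)\}$, this equation involves two distinct off-diagonal variables. Each variable occurs in at most four equations. We can therefore choose $k(n-3)/7$ equations with disjoint variables, each of which holds with probability at most $1-p$. Since $\sum_{k\ge1}n^ke^{-kd/8}\to0$, whp only the identity satisfies all the equations. Thus $W'=W$ whp, which completes the proofs of Theorems 2.2 and 3.1. ∎

## References

Abbe, E., Boix-Adserà, E., Ralli, P. and Sandon, C. (2020). Graph powering and spectral robustness. *SIAM J. Math. Data Sci.* **2**.

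Adamaszek, A. and Adamaszek, M. (2011). Uniqueness of graph square roots of girth six. *Electron. J. Combin.* **18** P139.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* **194**.

Azogagh, S., Birba, Z. A., Desharnais, J., Gambs, S., Killijian, M.-O. and Tawbi, N. (2024). GRAND: Graph reconstruction from potential partial adjacency and neighborhood data. arXiv:2412.02329.

Boppana, R. and Spencer, J. (1989). A useful elementary correlation inequality. *J. Combin. Theory Ser. A* **50**.

Chen, S., Song, Z., Tao, R. and Zhang, R. (2021). Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570.

Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* **333**.

Erdős, D., Gemulla, R. and Terzi, E. (2014). Reconstructing graphs from neighborhood data. *ACM Trans. Knowl. Discov. Data* **8**.

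Göbel, A., Ruff, J. and Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

Göös, M., Pitassi, T. and Watson, T. (2017). Query-to-communication lifting for BPP. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*.

Johnston, T., Kronenberg, G., Roberts, A. and Scott, A. (2022). Shotgun assembly of random graphs. arXiv:2211.14218.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**.

Motwani, R. and Sudan, M. (1994). Computing roots of graphs is hard. *Discrete Appl. Math.* **54**.

Nikoletseas, S., Raptopoulos, C. and Spirakis, P. G. (2012). Maximum cliques in graphs with small intersection number and random intersection graphs. arXiv:1204.4054.

Niles-Weed, J. and Zadik, I. (2021). It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.

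Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39** 1878–1915.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Trans. Inform. Theory* **42**.

Truong, L. V., Aldridge, M. and Scarlett, J. (2020). On the all-or-nothing behavior of Bernoulli group testing. arXiv:2001.10137.

van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. *J. Appl. Probab.* **22**.
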